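\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ER}{\exists\R}
\newcommand{\AR}{\forall\R}
\newcommand{\dARL}{\textsf{dARL}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Prog}{Prog}
\DeclareMathOperator{\Trans}{Trans}

\begin{document}

\title{Invariance for Regular Differential-Algebraic Programs Is Complete
for the Universal Theory of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Invariance for Regular Differential-Algebraic Programs}
\institute{}
\maketitle

\begin{abstract}
This paper determines the complexity of checking semialgebraic invariants of
polynomial differential equations and of \emph{regular} differential-algebraic
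programs. The latter are square systems of any index with a nonsingular
structural Jacobian, in which absolute values may occur in restricted positions.
For quantifier-free inputs, invariance reduces in polynomial time to one
universal sentence of real arithmetic and is $\AR$-complete. The same holds for
hidden constraints and, without absolute values, for refinement of a system of
equations. Consistent initialization is $\ER$-complete. These results rest on a
new criterion for a polynomial to vanish to a prescribed order along a
trajectory. In dimension $N$ it uses only $N$ Lie derivatives, however large the
order is.
\keywords{differential-algebraic equations \and differential invariants \and
index reduction \and existential theory of the reals}
\end{abstract}

\section{Introduction}

Deductive verification of cyber-physical systems turns questions about
continuous dynamics into questions of real arithmetic. For polynomial
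\emph{ordinary differential equations} (ODEs), this can be done for every
semialgebraic invariant \cite{LZZ,PT}. Mechanical and electrical models,
however, usually come as \emph{differential-algebraic equations} (DAEs), whose
trajectories obey hidden constraints that appear only after differentiation.
Hellwig, Qian and Platzer \cite{HQP} introduced the refinement logic \dARL{} for
such models. It compares the $C^1$ traces of \emph{differential-algebraic
programs} (DAPs), and it certifies an index reduction once the constraints to be
differentiated are supplied. This leaves open how hard it is to decide whether a
proposed invariant, hidden constraint or refinement is correct.

The main obstacle is already present for ODEs. The complete methods inspect
successive Lie derivatives of each polynomial in the invariant. The bound
available for the number they compute is doubly exponential in the dimension
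\cite{NY,GS}. Gabrielov's multiplicity estimate \cite{Gab} allows the sequence to
be cut off at singly exponential length, but no shorter cutoff is correct in
general (Example~\ref{ex:chain}). It therefore seems that checking an invariant
should be much harder than checking an arithmetic formula of the same size.

\subsubsection{Contributions.}
This paper shows that the two problems are polynomial-time equivalent.

First, we characterize order of contact by a formula whose size is polynomial in
the size of the ODE and in the \emph{logarithm} of the order
(Theorem~\ref{thm:contact}). Second, we derive an arithmetic formula of
polynomial size for local progress into a semialgebraic set
(Theorem~\ref{thm:progress}). We also reduce the existence of a trajectory that
passes directly from one such set to another to a purely existential sentence
(Theorem~\ref{thm:transition}). Third, we obtain the exact complexity of
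invariance, hidden constraints and consistent initialization for regular DAPs,
and of equational refinement for regular DAPs without absolute values
(Theorem~\ref{thm:main}). To our knowledge, the upper bounds are new even for
polynomial ODEs.

Regular DAPs include all polynomial ODEs with semialgebraic domains, all explicit
ODEs that also use $|\cdot|$, $\min$ and $\max$, and all square polynomial DAEs
of any index on the region where the structural analysis of Pantelides and Pryce
\cite{Pan,Pry} succeeds. Singular and underdetermined programs are not covered.
All input formulas are quantifier-free.

\section{Regular Differential-Algebraic Programs}

This section recalls the continuous fragment of \dARL{} \cite{HQP}, defines
regular programs and fixes how inputs are measured.

\subsection{Syntax.}

Terms are built from variables and binary rational constants by $+$ and $\cdot$.
Subterms may be shared, so a term is an arithmetic circuit and its degree can be
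exponential in its size. Unless stated otherwise, a \emph{formula} is a Boolean
combination of sign conditions on terms.

A DAP $\{x:F\}$ consists of a tuple $x=(x_1,\dots,x_n)$ and a formula $F$ in $x$,
the differential variables $x'$, and further variables called
\emph{parameters}. We write $x_j^{(0)}=x_j$ and $x_j^{(1)}=x_j'$. Absolute values
are definable in real arithmetic, and we admit them in the positions specified
next.

\begin{definition}[Regular program]\label{def:regular}
Let $e=(e_1,\dots,e_n)$ be terms, possibly with absolute values, and let
$c_i,d_j\in\N$ be \emph{offsets}, given in unary. In $e_i$, the variable
$x_j^{(l)}$ is \emph{leading} if $l=d_j-c_i$ and \emph{lower} if $l<d_j-c_i$.
Assume that:
\begin{enumerate}
\item every $x_j^{(l)}$ occurring in $e_i$ is leading or lower;
\item absolute values occur only in terms $e_i$ with $c_i=0$, and their
arguments contain only lower variables and parameters.
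\end{enumerate}
The \emph{structural Jacobian} is the matrix
$J_{ij}=\partial e_i/\partial x_j^{(d_j-c_i)}$, with $J_{ij}=0$ if
$d_j-c_i\notin\{0,1\}$. A \emph{regular} DAP is a program
\[
  \{x:\ e=0\ \land\ \det J\neq0\ \land\ Q\},
\]
where $Q$ is any formula in $x$, $x'$ and the parameters.
\end{definition}

The offsets and the matrix $J$ are those of Pryce \cite{Pry}. Intuitively, $e_i$
has to be differentiated $c_i$ times before the system determines the
derivatives $x_j^{(d_j)}$. Condition~2 ensures that forming $J$ never
differentiates an absolute value. The formula $Q$ may contain further equations,
and nothing is assumed about their rank or multiplicity.

\begin{example}\label{ex:pendulum}
An explicit ODE $x'=a(x)$ with domain $Q$ is regular with $c_i=0$, $d_j=1$ and
$J$ the identity. Here $a$ may contain nested absolute values. For a system of
higher index, consider the Cartesian pendulum with drag, in the variables
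$(x,y,v,w,\lambda)$:
\begin{align*}
 e=\bigl(&x'-v,\quad y'-w,\quad mv'-\lambda x+k|v|v,\\
         &mw'-\lambda y-mg+k|w|w,\quad x^2+y^2-l^2\bigr).
\end{align*}
The offsets $c=(1,1,0,0,2)$ and $d=(2,2,1,1,0)$ give $\det J=2m(x^2+y^2)$. For
$m,l\neq0$, the condition $\det J\neq0$ thus excludes no solution.
\end{example}

\subsection{Semantics.}

A state assigns real values to all variables, including $x'$. A \emph{trace} of
$\{x:F\}$ of duration $T>0$ is a family of states over $[0,T]$ in which $x$ is
$C^1$ with derivative $x'$, the parameters are constant, and $F$ always holds. A
trace of duration $0$ is a state satisfying $F$.

The formula $[\{x:F\}]P$ holds in a state if all traces from that state end in
$P$. The refinement $\{x:F\}\le_x\{x:G\}$ holds if all these traces are also
traces of $\{x:G\}$. A formula $P$ is an \emph{invariant} if
$P\to[\{x:F\}]P$ is valid. It is a \emph{hidden constraint} if it holds at all
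times on all traces of positive duration.

For a polynomial vector field $f$, let $\varphi_t$ be its local flow and
$L_f=\sum_if_i\,\partial/\partial w_i$ its Lie derivative. The \emph{order} of a
polynomial $h$ at a point $a$ is
\[
  \ord_a h=\min\{j: (L_f^jh)(a)\neq0\}\in\N\cup\{\infty\}.
\]
This makes sense over any field of characteristic zero. For real $a$, it is the
order of vanishing of $h(\varphi_t(a))$ at $t=0$.

\begin{definition}[Local progress]
The set $\Prog_f(B)$ consists of the points $a$ such that $\varphi_t(a)$
satisfies $B$ for all sufficiently small $t>0$. We write $\Trans(f,A,B)$ if some
point of $\Prog_f(B)$ satisfies $A$.
\end{definition}

Trajectories of $f$ are analytic, so $\Prog_f(\lnot B)$ is the complement of
$\Prog_f(B)$.

The class $\ER$ consists of the problems with a polynomial-time many-one
reduction to the truth of existential sentences over $(\R,+,\cdot,<)$. The class
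$\AR$ consists of their complements. Shared subterms do not change these classes,
because each gate can be named by a variable.

\section{Certificates for Order of Contact}\label{sec:contact}

This section develops the arithmetic criteria for polynomial ODEs. We begin with
the difficulty that they have to overcome.

\begin{example}\label{ex:chain}
Consider $x_1'=1$ and $x_{i+1}'=x_i^2$ for $i<n$. On the trajectory through the
origin, $x_n$ is a positive multiple of $t^{2^n-1}$. Hence the first $2^n-2$ Lie
derivatives of $x_n$ at the origin do not reveal that the trajectory leaves the
set $x_n=0$.
\end{example}

\subsubsection{The Contact Criterion.}
The idea is to evaluate a few derivatives at suitable \emph{nearby complex}
points, after rescaling space and time by $\tau$ and the polynomial by
$\tau^\nu$.

\begin{definition}[Contact formula]\label{def:contact}
Let $f$ be a polynomial vector field and $h$ a polynomial, both over $\Q$ in $N$
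variables, and let $\nu\ge1$. The formula $C_{f,h,\nu}(a,b,\rho,\tau)$, where $a$
and $b$ are $N$-tuples, states that there are complex numbers
$y_1,\dots,y_N,p_0,\dots,p_N$ such that:
\begin{enumerate}
\item[(C1)] $\tau^\nu p_j=\tau^j\,(L_f^jh)(a+\tau y)$ for $0\le j\le N$;
\item[(C2)] $\rho|y_i|\le1$ and $\rho|p_j|\le1$ for all $i$ and $j$;
\item[(C3)] each $b_i$ equals one of $y_1,\dots,y_N,p_0,\dots,p_{N-1}$.
\end{enumerate}
\end{definition}

Separating real and imaginary parts makes this an existential formula of real
arithmetic. It stays true when a positive $\rho$ is decreased.

\begin{theorem}[Contact criterion]\label{thm:contact}
For every $a\in\R^N$, we have $\ord_a h\ge\nu$ if and only if
\[
 \exists\beta\,\exists\rho>0\ \forall b\,\forall\tau\
 \bigl(\|b-\beta\|<\rho\land0<\tau<\rho\ \to\ C_{f,h,\nu}(a,b,\rho,\tau)\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:contact}.
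\end{proof}

The criterion asks that $N$ of the rescaled quantities can be prescribed freely
in a fixed ball, while all of them stay bounded as $\tau\to0$. These $N$
quantities then serve as coordinates in which the rescaled vector field is
bounded. At a generic point, differentiation preserves boundedness of algebraic
functions. So the bound on $p_0,\dots,p_N$ spreads to all higher derivatives,
which forces order at least $\nu$. Conversely, Krull's principal ideal theorem
shows that order at least $\nu$ always leaves $N$ quantities free.

\begin{example}
Let $f=(1,0)$, $h=w_2-w_1^m$ with $m\ge2$, and $a=0$, so that $\ord_ah=m$. Then
\begin{gather*}
 p_0=\tau^{1-\nu}y_2-\tau^{m-\nu}y_1^m,\qquad p_1=-m\tau^{m-\nu}y_1^{m-1},\\
 p_2=-m(m-1)\tau^{m-\nu}y_1^{m-2}.
\end{gather*}
For $\nu\le m$, we can prescribe $y_1$ and $p_0$, and everything stays bounded.
For $\nu>m$, boundedness of $p_0$ and $p_1$ forces $y_1,y_2\to0$. The identity
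$y_1p_2=(m-1)p_1$ then forces $p_1\to0$, so only $p_0$ remains free. Two
derivatives thus determine the order, whatever $m$ is.
\end{example}

\subsubsection{Local Progress.}
The order $\nu$ enters the contact formula only through $\tau^\nu$, so it can be
written in binary. To find the sign of a polynomial $g$ along a trajectory, we
guess its leading term $\gamma t^\mu$ and certify that $g-\gamma t^\mu$ has order
greater than $\mu$.

\begin{theorem}[Local progress]\label{thm:progress}
From a polynomial vector field $f$ and a formula $B$, one can compute in
polynomial time a first-order formula of real arithmetic with three quantifier
blocks $\exists\forall\exists$ that defines $\Prog_f(B)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:progress}.
\end{proof}

When the initial point is itself existentially quantified, the universal block
can be removed.

\begin{theorem}[Transitions]\label{thm:transition}
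From a polynomial vector field $f$ and formulas $A,B$, one can compute in
polynomial time an existential sentence of real arithmetic that is true if and
only if $\Trans(f,A,B)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:progress}.
\end{proof}

\begin{corollary}\label{cor:zero}
Given a polynomial vector field $f$, a term $g$ and a rational point $a$,
deciding whether $g$ vanishes identically on the trajectory through $a$ is in
$\ER\cap\AR$.
\end{corollary}
\begin{proof}
The property is $\Trans(f,\,x=a,\,g=0)$. Its negation is
$\Trans(f,\,x=a,\,g\neq0)$. \qed
\end{proof}

\section{DAE Verification}\label{sec:dae}

Index reduction in \cite{HQP} computes elimination ideals. For a regular program
this can be avoided: keeping the higher derivatives as state variables produces
an ODE of polynomial size. Since traces are only assumed to be $C^1$, the
existence of these derivatives has to be proved.

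\begin{lemma}[Underlying ODE]\label{lem:driver}
From a regular DAP, one can compute in polynomial time a polynomial vector field
$f$ and a formula $\hat F$, in variables that include $x$, $x'$ and the
parameters, with the following properties.
\begin{enumerate}
\item Every trajectory segment of $f$ that stays in $\hat F$ projects to a trace.
\item For every trace of duration $T>0$ and every $t_0<T$, some restriction to
$[t_0,t_0+\varepsilon]$ with $\varepsilon>0$ is such a projection. The same holds
for $[t_0-\varepsilon,t_0]$ if $t_0>0$.
\item If the program has no absolute values, every trace of positive duration is
such a projection as a whole.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

Combining this lemma with Theorem~\ref{thm:transition} gives the main result.

\begin{theorem}[Complexity of verification]\label{thm:main}
Let the input consist of a regular DAP $\alpha=\{x:F\}$, formulas $\Gamma,P$ and
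a vector of terms $h$, with $\Gamma,P,h$ free of quantifiers and absolute values.
\begin{enumerate}
\item \emph{Invariance.} Deciding validity of $P\to[\alpha]P$ is $\AR$-complete.
\item \emph{Hidden constraints.} Deciding whether $P$ is a hidden constraint of
$\alpha$ is $\AR$-complete.
\item \emph{Consistent initialization.} Deciding whether $\alpha$ has a trace of
positive duration that starts in $\Gamma$ is $\ER$-complete.
\item \emph{Equational refinement.} For $\alpha$ without absolute values,
deciding validity of $\Gamma\to\alpha\le_x\{x:h=0\}$ is $\AR$-complete.
\end{enumerate}
All four statements remain true if $\alpha$ is restricted to explicit polynomial
ODEs with domain constraints.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part~4 applies to the conclusion of the index reduction rule of \cite{HQP}. That
conclusion asserts, under $\Gamma$, the mutual refinement of a system $F_0=0$ and
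an extension $F_m=0$ of it. One direction is immediate. If $F_0=0$ is regular on
the traces from $\Gamma$, as for the pendulum without drag and with $m,l\neq0$,
the other direction is equivalent to one universal sentence of polynomial size.
The intermediate systems of the reduction need not be supplied.

\section{Related work}

\paragraph{Deductive Verification of Differential Equations}
Liu, Zhan and Zhao \cite{LZZ} proved that semialgebraic invariance is decidable
for polynomial ODEs. Ghorbal and Platzer \cite{GP} characterized algebraic
invariants, Platzer and Tan \cite{PT} gave a complete axiomatization, and Ghorbal
and Sogokon \cite{GS} improved the procedures. The reduction of invariance to
forward and backward local progress is taken from these works. They express local
progress by a sequence of Lie derivatives, which
Theorems~\ref{thm:progress} and~\ref{thm:transition} replace. Nagumo's tangency
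condition (see \cite{GS}) also has polynomial size, but it is limited to closed
sets and its direct formulation alternates quantifiers. The calculi for DAPs
\cite{HP,HQP} provide sound reasoning for arbitrary programs and do not address
complexity.

\paragraph{Multiplicity Estimates and Differential Algebra}
Gabrielov \cite{Gab} expressed the order of contact through Euler characteristics
of Milnor fibers, defined by the first $N$ Lie derivatives of a deformation. This
is the closest precedent for Theorem~\ref{thm:contact}, and we use his numerical
bound. Binyamini \cite{Bin} used flat limits to obtain singly exponential degree
bounds for differential systems. Our criterion is also a deformation argument,
but its outcome is a short certificate. Published bounds on the number of
differentiations for general polynomial DAEs are doubly exponential
\cite{DJS,OPV}. They apply to singular systems, which we exclude. Clemente
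\cite{Cle} decides zeroness of constructible differentially finite series in
doubly exponential time. Corollary~\ref{cor:zero} concerns the univariate case.
Lemma~\ref{lem:bounded} below is a special case of known results on valued
differential fields \cite[Chap.~6]{ADH}.

\paragraph{Complexity over the Reals}
Replacing a generic point by a few fixed points, generated by repeated squaring,
follows Koiran \cite{Koi}. Infinitesimal quantifiers were studied by B\"urgisser
and Cucker \cite{BC}. A recent preprint of Meiburg \cite{Mei} places $\ER$ in the
counting hierarchy. Together with that result, which our proofs do not use,
Theorem~\ref{thm:main} places all four problems there.

\paragraph{Structural Index Reduction and Nonsmooth Dynamics}
The ODE in Lemma~\ref{lem:driver} is the usual one from structural analysis
\cite{Pan,Pry}. One-sided analyticity of solutions of piecewise analytic systems
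is known in related settings \cite{Sus,PS}. We include direct proofs for the
$C^1$ semantics.

\section{Conclusion}

For polynomial ODEs and regular DAPs of any index, checking a quantifier-free
invariant or hidden constraint is exactly as hard as checking a universal
sentence of real arithmetic. The exponentially long sequences of derivatives in
earlier decision procedures can be replaced by a contact criterion of polynomial
size.

Three questions remain. The reduction is justified semantically, and we do not
show that it has short derivations in the \dARL{} calculus. Its sentences involve
very small constants, so their practical value is untested. Finally, the exact
complexity of consistency for DAPs with singular solutions is not determined
here.

\appendix
\section{Deferred Proofs}

\subsection{Known Results.}\label{app:known}

The proofs use the following results.

\begin{description}
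\item[(K1) Principal ideal theorem \cite{Eis}.]
Let $A$ be a domain, finitely generated over a field and of transcendence degree
$r$. If $\mathfrak p$ is a minimal prime over a nonzero nonunit, then
$A/\mathfrak p$ has transcendence degree $r-1$.

\item[(K2) Extension and conjugacy of valuations \cite[Chap.~3]{EP}.]
If $\mathfrak p$ is a prime of a subring $A$ of a field $K$, some valuation ring
of $K$ contains $A$ and has a maximal ideal that meets $A$ in $\mathfrak p$. Any
two extensions of a valuation to a normal algebraic extension are conjugate.
Consequently, an embedding of a valued field into an algebraically closed valued
field extends to every algebraic valued extension.

\item[(K3) Integral closure \cite[Chap.~I, \S4]{Ser}.]
The integral closure of a discrete valuation ring in a finite separable extension
is a finite module over that ring. The valuation rings extending the given one
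are localizations of this closure.

\item[(K4) Multiplicity estimate \cite{Gab}.]
Let a vector field $f$ and a polynomial $g$ in $n$ variables have degrees at most
$d$, where $d\ge n$. If $f(a)\neq0$ and $\ord_ag$ is finite, then
\[
 \ord_ag\le2^{2n-1}\sum_{i=1}^n\bigl(d+(i-1)(d-1)\bigr)^{2n}<(2nd)^{2n+1}.
\]
If $f(a)=0$, the order is trivially $0$ or $\infty$.

\item[(K5) Quantifier elimination \cite[Thm.~14.16]{BPR}.]
Consider an existential formula with $k$ quantified and $r$ free variables, whose
polynomials have degree at most $2$ and integer coefficients of bit size at most
$s$. Over real closed fields, it is equivalent to a quantifier-free formula whose
integer polynomials have degree $2^{O(k)}$ and coefficients of bit size
$s\,2^{O(kr)}$.
\end{description}

We also use transfer of first-order statements between real closed fields, and
the following standard facts about infinitesimals \cite[Chaps.~2, 3]{BPR}. For a
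real closed field $R$, let $R\langle\tau\rangle$ be the real closed field of
algebraic Puiseux series, in which $\tau$ is positive and smaller than every
positive element of $R$. A first-order formula over $R$ holds at $\tau$ if and
only if it holds for all sufficiently small positive elements of $R$. Iterating
the construction gives $\R\langle\varepsilon_1,\dots,\varepsilon_r\rangle$, in
which the $\varepsilon_i$ are algebraically independent over $\R$.

The field $\Omega=R\langle\tau\rangle[\sqrt{-1}]$ is algebraically closed and is
valued by the order in $\tau$. Its valuation ring $\OO$ consists of the elements
whose modulus is bounded by an element of $R$. The \emph{residue} $\bar z$ of
$z\in\OO$ is its constant term. For a subfield $k\subseteq\Omega$, we put
$\OO_k=\OO\cap k$ and write $\bar k$ for its field of residues. Finitely many
Puiseux series have exponents with a common denominator, so the valuation is
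discrete on every finitely generated subfield containing $\tau$.

\subsection{The Contact Criterion.}\label{app:contact}

Fix $f,h,\nu$, and write $L=L_f$ and $C=C_{f,h,\nu}$. We prove each direction over
$R\langle\tau\rangle$ first.

\begin{proposition}[Existence of certificates]\label{prop:exist}
Let $a\in\R^N$ satisfy $\ord_ah\ge\nu$. Let $R\supseteq\R$ be real closed, and let
$b\in R^N$ be algebraically independent over $\R$. Then $C(a,b,\rho,\tau)$ holds
in $R\langle\tau\rangle$ for some positive $\rho\in R$.
\end{proposition}

\begin{proof}
Take indeterminates $T,Y_1,\dots,Y_N$. On $\R(T,Y)$ define
\[
 D=\sum_if_i(a+TY)\frac{\partial}{\partial Y_i},\qquad
 P_j=T^{j-\nu}(L^jh)(a+TY)\quad(j\ge0).
\]
Then $DT=0$, and the chain rule gives $DP_j=P_{j+1}$. Let
\[
 A=\R[T,Y,P_0,\dots,P_{\nu-1}]\subseteq\R[T,T^{-1},Y].
\]
For $j\ge\nu$, the element $P_j$ is a polynomial in $T$ and $Y$. Hence $A$
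contains every $P_j$, and $DA\subseteq A$.

\emph{A differential prime.}
The substitution $Y=0$ sends $P_0,\dots,P_{\nu-1}$ to zero, because
$\ord_ah\ge\nu$. It therefore maps $A$ into $\R[T]$, which shows that $T$ is not a
unit of $A$. Choose a minimal prime $\mathfrak p$ over $T$. By (K1), the fraction
field $\kappa$ of $A/\mathfrak p$ has transcendence degree $N$ over $\R$.

The Taylor map
\[
 A\to(A/\mathfrak p)[[s]],\qquad
 z\mapsto\sum_j(D^jz\bmod\mathfrak p)\,s^j/j!,
\]
is a ring homomorphism into a domain. Its kernel is prime, contains $T$, lies in
$\mathfrak p$ and is closed under $D$. By minimality, the kernel equals
$\mathfrak p$. Thus $D$ induces a derivation of $\kappa$.

\emph{A transcendence basis of low order.}
Denote images in $\kappa$ by a tilde. Since $D\tilde Y_i=f_i(a)\in\R$, the field
$\R(\tilde Y)$ is closed under $D$. Let $r$ be least such that $\tilde P_r$ is
algebraic over
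\[
 \kappa_1=\R(\tilde Y,\tilde P_0,\dots,\tilde P_{r-1}),
\]
and let $\kappa_2$ be the algebraic closure of $\kappa_1$ in $\kappa$. Then
$D\kappa_1\subseteq\kappa_2$. Differentiating minimal polynomials gives
$D\kappa_2\subseteq\kappa_2$. So $\kappa_2$ contains every $\tilde P_j$ and equals
$\kappa$.

A transcendence basis of $\R(\tilde Y)$ chosen among the $\tilde Y_i$, together
with $\tilde P_0,\dots,\tilde P_{r-1}$, is therefore one of $\kappa$. In
particular $r\le N$. We obtain an $N$-tuple $Z$ with entries among
$Y_1,\dots,Y_N,P_0,\dots,P_{N-1}$ such that $\tilde Z$ is algebraically
independent over $\R$.

\emph{Embedding into Puiseux series.}
By (K2), choose a valuation ring $V\supseteq A$ of $\R(T,Y)$ whose maximal ideal
meets $A$ in $\mathfrak p$. Every nonzero real polynomial in $N+1$ variables has
the form $T^m\psi(T,\cdot)$ with $\psi(0,\cdot)\neq0$. Then $\psi(T,Z)$ is a unit
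of $V$, because $\psi(0,\tilde Z)\neq0$. Likewise $\psi(\tau,b)$ is a unit of
$\OO$, because $\psi(0,b)\neq0$.

It follows that both $(T,Z)$ and $(\tau,b)$ are algebraically independent over
$\R$, and that $(T,Z)\mapsto(\tau,b)$ defines an embedding of valued fields
$\R(T,Z)\to\Omega$. The field $\R(T,Y)$ is algebraic over $\R(T,Z)$, since their
transcendence degrees agree. By (K2), the embedding extends to
$\iota:\R(T,Y)\to\Omega$ with $\iota(V)\subseteq\OO$.

Put $y=\iota(Y)$ and $p_j=\iota(P_j)$. These satisfy (C1) and (C3). They lie in
$\OO$, so (C2) holds for some positive $\rho\in R$. \qed
\end{proof}

The converse uses the following known fact, which we prove in the form needed.

\begin{lemma}[Bounded derivations]\label{lem:bounded}
Let $k\subseteq K\subseteq\Omega$ be finitely generated fields with $\tau\in k$.
Let $b\in\OO_K^N$ have residues that are algebraically independent over $\bar k$.
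Then $b$ is algebraically independent over $k$. If, moreover, $K$ is algebraic
over $k(b)$ and $D$ is a derivation of $K$ with $Dk=0$ and $Db\in\OO_K^N$, then
$D\OO_K\subseteq\OO_K$.
\end{lemma}

\begin{proof}
Divide a nonzero polynomial over $k$ by a coefficient of least valuation. Its
value at $b$ then has nonzero residue. This proves independence. It also shows
that $\OO_{k(b)}$ consists of the quotients of elements of $\OO_k[b]$ whose
denominators have valuation zero, and that its residue field is
$\bar k(\bar b)$. By the quotient rule, $D\OO_{k(b)}\subseteq\OO_K$.

Let $\pi$ generate the maximal ideal of the discrete valuation ring $\OO_K$. By
(K3), $\OO_K$ is a localization of a ring that is a finite
$\OO_{k(b)}$-module. Applying $D$ to the finitely many generators and using the
product and quotient rules, we find $m\ge0$ with
$\pi^mD\OO_K\subseteq\OO_K$. Take the least such $m$, and suppose that $m\ge1$.

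The derivation $E=\pi^mD$ preserves $\OO_K$. Write $\tau=u\pi^s$ with $u$ a unit
and $s\ge1$. From $E\tau=0$ we get
\[
 E\pi=-\pi\,Eu/(su)\in\pi\OO_K.
\]
Hence $E$ induces a derivation of $\bar K$. It vanishes on $\bar k$, and it
vanishes on $\bar b$ because $Eb=\pi^mDb$. Since $\bar K$ is algebraic over
$\bar k(\bar b)$ and has characteristic zero, the induced derivation is zero. Thus
$E\OO_K\subseteq\pi\OO_K$, contradicting the choice of $m$. So $m=0$. \qed
\end{proof}

\begin{proposition}[Soundness of certificates]\label{prop:sound}
Let $R$ be real closed, let $a\in R\langle\tau\rangle^N$ have entries in $\OO$, and
put $k=\Q(\tau,a)$. Suppose that $C(a,b,\rho,\tau)$ holds, where $\rho\in R$ is
positive and $b\in R^N$ is algebraically independent over $\bar k$. Then
$\ord_{\bar a}h\ge\nu$.
\end{proposition}

\begin{proof}
Take witnesses $y,p_0,\dots,p_N$, which lie in $\OO$ by (C2). Define $p_j$ for
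$j>N$ by the equation in (C1), and put $K=k(y)$.

By (C3), the tuple $b$ lies in $K$. By Lemma~\ref{lem:bounded}, it is
algebraically independent over $k$. Since $K$ is generated over $k$ by the $N$
elements $y_i$, these are algebraically independent as well, and $K$ is algebraic
over $k(b)$. We can therefore define a derivation of $K$ by
\[
 Dk=0,\qquad Dy_i=f_i(a+\tau y).
\]
It satisfies $Dy_i\in\OO$ and $Dp_j=p_{j+1}$ for all $j$. By (C3), every $Db_i$ is
among $Dy_1,\dots,Dy_N,p_1,\dots,p_N$, so it lies in $\OO$.
Lemma~\ref{lem:bounded} now gives $p_j=D^jp_0\in\OO$ for \emph{every} $j$.

For $j<\nu$, the element $(L^jh)(a+\tau y)=\tau^{\nu-j}p_j$ thus has residue zero.
That residue is $(L^jh)(\bar a)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:contact}]
Let $R=\R\langle b_1,\dots,b_N\rangle$, so that $b$ is a tuple of infinitesimals.

Suppose that the displayed formula holds with real witnesses $\beta,\rho$. By
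transfer, $C(a,\beta+b,\rho,\tau)$ holds in $R\langle\tau\rangle$. The residue
field of $\Q(\tau,a)$ lies in $\R$, and $\beta+b$ is algebraically independent
over $\R$. Proposition~\ref{prop:sound} gives $\ord_ah\ge\nu$.

Conversely, suppose that $\ord_ah\ge\nu$. Consider the semialgebraic set
\[
 W=\{(z,r)\in\R^{N+1}: r>0\text{ and }C(a,z,r,t)\text{ for all }0<t<r\}.
\]
Membership in $W$ persists when $r$ is decreased and stays positive. By
Proposition~\ref{prop:exist}, there is a positive $\rho_1\in R$ such that
$C(a,b,\rho_1,t)$ holds for all sufficiently small positive $t\in R$. After
decreasing $\rho_1$, the extension of $W$ to $R$ contains $(b,\rho_1)$. Hence its
extension to $R\langle\varepsilon\rangle$ contains $(b,\varepsilon)$.

This point is algebraically independent over $\R$, so $W$ lies in no proper
algebraic set and has nonempty interior. It therefore contains the product of a
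ball and a single positive value of $r$. Take $\beta$ to be the center of the
ball, and take $\rho$ smaller than both its radius and $r$. \qed
\end{proof}

\subsection{Local Progress and Transitions.}\label{app:progress}

Let $f$ be a vector field in the variables $x=(x_1,\dots,x_n)$, and let
$g_1,\dots,g_m$ be the terms whose signs occur in the input formulas. Their
degrees and that of $f$ are at most exponential in the input size. By (K4), we
can compute a polynomially bounded $\ell\ge1$ such that every finite order
$\ord_xg_l$ is less than $2^\ell$.

\subsubsection{Encoding Leading Terms.}
For bits $u=(u_0,\dots,u_{\ell-1})$, put
\[
 \mu(u)=\sum_iu_i2^i,\qquad
 \pow(t,u)=\prod_i\bigl(1-u_i+u_it^{2^i}\bigr).
\]
The term $\pow$ has polynomial size and equals $t^{\mu(u)}$ on bits. A
\emph{code} is a pair $(\gamma,u)$ such that $u$ is a tuple of bits and, if
$\gamma=0$, all bits are $1$. It is \emph{correct} for $g_l$ at $x$ if
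\begin{equation}\label{eq:code}
 (L_f^jg_l)(x)=0\ \text{ for }j<\mu(u),\qquad
 (L_f^{\mu(u)}g_l)(x)=\mu(u)!\,\gamma.
\end{equation}
At each real point, every $g_l$ has a correct code, by the choice of $\ell$. For a
correct code, $g_l(x)=\gamma\pow(0,u)$, and $g_l(\varphi_t(x))$ has the sign of
$\gamma$ for all small $t>0$. This includes the case $\gamma=0$, in which the
order is at least $2^\ell$ and hence infinite.

Extend $f$ to the field $\hat f=(f,1,0,0)$ in the $N=n+2+\ell$ variables
$(x,t,\gamma,u)$, and put
\[
 h_l=g_l(x)-\gamma\pow(t,u).
\]
Over any field of characteristic zero, \eqref{eq:code} says exactly that $h_l$ has
order at least $\mu(u)+1$ at $(x,0,\gamma,u)$ with respect to $\hat f$. Define
\[
 C_l(x,\gamma,u,b,\rho,\tau)\equiv
 C_{\hat f,h_l,\mu(u)+1}\bigl((x,0,\gamma,u),b,\rho,\tau\bigr),
\]
with the power $\tau^\nu$ in (C1) written as $\tau\pow(\tau,u)$.

The formula $C_l$ can be computed in polynomial time. Indeed, run $N$ Picard
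iterations for $\hat f$ from an indeterminate initial point, on power series
truncated after degree $N$, and substitute the result into $h_l$. Each gate costs
$O(N^2)$ operations on coefficients per iteration. The coefficient of degree $j$
in the result is $L_{\hat f}^jh_l/j!$.

\begin{proof}[of Theorem~\ref{thm:progress}]
A point $x$ lies in $\Prog_f(B)$ if and only if there are correct codes
$(\gamma_l,u_l)$ such that $B$ holds with each $g_l$ replaced by $\gamma_l$. By
Theorem~\ref{thm:contact}, correctness of a code is expressed by an
$\exists\forall\exists$ formula built from $C_l$. Conjunctions and outer
existential quantifiers preserve this prefix. \qed
\end{proof}

\subsubsection{Removing the Universal Block.}
The next lemma is the standard replacement of infinitesimals by repeated squaring
(cf.\ \cite{Koi,BC}).

\begin{lemma}\label{lem:inf}
From an existential formula $\phi(\varepsilon_1,\dots,\varepsilon_r)$, one can
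compute in polynomial time an existential sentence that holds in $\R$ if and only
if $\phi$ holds at the infinitesimals of
$\R\langle\varepsilon_1,\dots,\varepsilon_r\rangle$.
\end{lemma}

\begin{proof}
Name all gates by existential variables and clear denominators, so that (K5)
applies. For a number $q$ given by a fixed polynomial in the size of $\phi$, each
polynomial in the resulting quantifier-free formula has degree less than $2^q$,
and the absolute values of its coefficients sum to less than $2^{2^q}$. This
quantifier-free formula is not computed.

Put $\theta=\theta_1=2^{-2^q}$ and $\theta_{i+1}=\theta_i^{2^q}$. Substituting
$\theta_i$ for $\varepsilon_i$ sends the monomial $\varepsilon^\alpha$ to the
power of $\theta$ with exponent $\sum_i\alpha_i2^{q(i-1)}$. In each polynomial,
these exponents are distinct, and the least one belongs to the monomial that
dominates at the infinitesimals. By the bound on the coefficients, that term also
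outweighs all others after the substitution. So all signs are preserved, and it
suffices to assert $\phi(\theta_1,\dots,\theta_r)$. These numbers arise from $1/2$
by $rq$ squarings. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:transition}]
Put $M=N+2$, and take $N$-tuples of variables $b^1,\dots,b^M$. Let
$\phi(b^1,\dots,b^M,\rho,\tau)$ state that there are a point $x$ and codes
$(\gamma_l,u_l)$ for $1\le l\le m$ such that:
\begin{enumerate}
\item[(i)] $\rho|x_i|\le1$ and $\rho|\gamma_l|\le1$, and either $\gamma_l=0$ or
$|\gamma_l|\ge\rho$, for all $i$ and $l$;
\item[(ii)] $A$ holds with each $g_l$ replaced by $\gamma_l\pow(0,u_l)$, and $B$
holds with each $g_l$ replaced by $\gamma_l$;
\item[(iii)] $C_l(x,\gamma_l,u_l,b^r,\rho,\tau)$ holds for all $l\le m$ and
$r\le M$.
\end{enumerate}
This is an existential formula of polynomial size. Let
\[
 R_1=\R\langle b^1,\dots,b^M\rangle,\qquad R=R_1\langle\rho\rangle.
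\]
By Lemma~\ref{lem:inf}, it suffices to show that $\Trans(f,A,B)$ is equivalent to
the truth of $\phi$ in $R\langle\tau\rangle$.

\smallskip
$(\Rightarrow)$ Take a real witness $x$ and correct codes. Condition (ii) holds,
and (i) holds because $\rho$ is infinitesimal. Apply
Proposition~\ref{prop:exist} over $R_1$. Each formula in (iii) then holds in
$R_1\langle\tau\rangle\subseteq R\langle\tau\rangle$ with some positive element of
$R_1$ in place of $\rho$. It continues to hold for the smaller number $\rho$.

\smallskip
$(\Leftarrow)$ Take witnesses for $\phi$ in $R\langle\tau\rangle$. By (i), they
have residues $\bar x,\bar\gamma_l$ in $R$, and $\bar\gamma_l$ has the same sign
as $\gamma_l$. The bits are their own residues. So (ii) also holds for the
residues.

Fix $l$, and put $a=(x,0,\gamma_l,u_l)$ and $k=\Q(\tau,a)$. The field $k$ has
transcendence degree at most $N+1$ over $\Q$. The same bound holds for $\bar k$,
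since lifts of algebraically independent residues are algebraically independent.
If every block $b^r$ were algebraically dependent over $\bar k$, then
$\bar k(b^1,\dots,b^M)$ would have transcendence degree at most
\[
 N+1+M(N-1)=MN-1
\]
over $\Q$. This is impossible, because the $MN$ infinitesimals are independent.
So some block is independent over $\bar k$. Proposition~\ref{prop:sound}, applied
to that block, shows that \eqref{eq:code} holds for $\bar x$ and
$(\bar\gamma_l,u_l)$.

Now keep the bits fixed. Conditions \eqref{eq:code} and (ii), and the requirement
that the pairs are codes, are finitely many polynomial conditions over $\Q$. They
have a solution in $R$, hence by transfer one in $\R$. That solution is a point
satisfying $A$ that lies in $\Prog_f(B)$. \qed
\end{proof}

\subsection{The Underlying ODE.}\label{app:regular}

This section proves Lemma~\ref{lem:driver}. For a term $e_i$ without absolute
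values, let $e_i^{(r)}$ be its $r$-th formal time derivative. By induction on
$r$, it involves only derivatives $x_j^{(l)}$ with $l\le d_j-c_i+r$, and
\begin{equation}\label{eq:jac}
 \partial e_i^{(r)}/\partial x_j^{(d_j-c_i+r)}=J_{ij}
 \qquad\text{whenever }d_j-c_i+r\ge0.
\end{equation}
Fix a trace of positive duration. Its parameters are constants throughout.

\subsubsection{Gaining Derivatives.}
For $k\in\mathbb Z$, let $H(k)$ state that each $x_j$ is of class
$C^{\max(1,d_j+k)}$. This holds for all sufficiently negative $k$. We claim that
$H(k)$ implies $H(k+1)$, provided that no $e_i$ with $c_i+k\ge0$ contains an
absolute value.

Let $I=\{i:c_i+k\ge0\}$ and $U=\{j:d_j+k\ge1\}$. For $j\notin U$ there is nothing
to prove. By $H(k)$, the equations $e_i^{(c_i+k)}=0$ with $i\in I$ hold on the
trace. They involve the continuous functions $z_j=x_j^{(d_j+k)}$ with $j\in U$,
and otherwise only $C^1$ functions. By \eqref{eq:jac}, their Jacobian with respect
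to $z$ is the submatrix $J_{I,U}$.

If $j\in U$ and $J_{ij}\neq0$, then $d_j-c_i\le1$, and hence $i\in I$. So the
columns of $J$ indexed by $U$ vanish outside the rows $I$. Since $J$ is
nonsingular, $J_{I,U}$ has full column rank. Near any given time, apply the
implicit function theorem to a nonsingular square submatrix. It expresses $z$ as
an analytic function of $C^1$ functions. Thus $z$ is $C^1$, which proves the claim.

Absolute values occur only where $c_i=0$, so $H(0)$ always holds. If there are no
absolute values, the trace is $C^\infty$ on its whole interval.

\subsubsection{Resolving Absolute Values.}
Replace the $r$-th absolute value gate by multiplication with a new parameter
$\sigma_r$. Denote the resulting terms and formula by $e^\sigma$, $J^\sigma$ and
$F^\sigma$, and the new argument of that gate by $q_r^\sigma$. Put
\[
 S\equiv\bigwedge_r\bigl(\sigma_r^2=1\land\sigma_rq_r^\sigma\ge0\bigr).
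\]
By induction over the circuit, the replacement changes no value in a state
satisfying $S$. We claim that for each $t_0<T$, a single choice of $\sigma$
satisfies $S$ on some interval $[t_0,t_0+\varepsilon]$.

Let $w=(x_j^{(l)})_{l<d_j}$ and $z=(x_j^{(d_j)})_j$, which exist by $H(0)$. Let
$\alpha(w)$ be the vector of values of the absolute value gates. It is a locally
Lipschitz function of $w$. The equations $e_i^{(c_i)}=0$ are polynomial in $w$,
$z$ and $\alpha(w)$, with Jacobian $J$ with respect to $z$. Solving for $z$ shows
that, near $t_0$,
\begin{equation}\label{eq:lip}
 \dot w=\Phi(w,\alpha(w))
\end{equation}
for an analytic map $\Phi$.

Order $\R[[s]]$ by the sign of the lowest nonzero coefficient. If two series agree
modulo $s^r$, then so do their absolute values. Hence
\[
 \xi\mapsto w(t_0)+\int_0^s\Phi(\xi,\alpha(\xi))
\]
is an $s$-adic contraction on the tuples of series with constant term $w(t_0)$.
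Let $\xi$ be its fixed point. Choose $\sigma_r\in\{-1,1\}$ according to the sign
of the argument of the $r$-th gate at $\xi$.

Then $\xi$ is the formal solution of the analytic ODE obtained from
\eqref{eq:lip} by this choice of signs, so it converges. Each convergent series
$\sigma_rq_r^\sigma(\xi)$ is nonnegative for small $s\ge0$. There $\xi(s)$
satisfies $S$ and solves \eqref{eq:lip}. By uniqueness for locally Lipschitz ODEs,
$\xi(s)=w(t_0+s)$, which proves the claim. Replacing $\Phi$ by $-\Phi$ proves the
corresponding claim for $[t_0-\varepsilon,t_0]$.

On each of these intervals, the trace solves the regular system $e^\sigma=0$,
which has no absolute values. It is therefore $C^\infty$ there.

\subsubsection{The Vector Field.}
Take as state variables the $x_j^{(l)}$ with $0\le l\le d_j+1$, the parameters
including $\sigma$, and one more variable $\eta$. By \eqref{eq:jac},
\[
 (e_i^\sigma)^{(c_i+2)}=\sum_jJ^\sigma_{ij}\,x_j^{(d_j+2)}+r_i,
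\]
where $r_i$ is a polynomial in the state variables. Put $\Delta=\det J^\sigma$.
Define $f$ by keeping the parameters constant and setting
\begin{gather*}
 \tfrac{d}{dt}x_j^{(l)}=x_j^{(l+1)}\quad(l\le d_j),\qquad
 \bigl(\tfrac{d}{dt}x_j^{(d_j+1)}\bigr)_j=-\eta\adj(J^\sigma)\,r,\\
 \tfrac{d}{dt}\eta=-\eta^2\dot\Delta.
\end{gather*}
Here $\dot\Delta$ is the derivative of $\Delta$ along the equations of the first
line. Finally, put $\hat F\equiv S\land F^\sigma$.

The offsets are given in unary, so evaluation on truncated Taylor series yields
circuits of polynomial size for $r$. Determinants and adjugates have
division-free circuits of polynomial size \cite{Ber}, and the product rule yields
one for $\dot\Delta$. All these circuits are computable in polynomial time.

Along every trajectory of $f$, the variable $x'$ is the derivative of $x$, and
$\hat F$ implies $F$. This proves property~1. Conversely, consider a $C^\infty$
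piece of a trace that satisfies $S$ with constant $\sigma$. Together with its
derivatives and $\eta=1/\Delta$, it is a trajectory of $f$ in $\hat F$. This proves
properties~2 and~3. \qed

\subsection{Complexity of Verification.}\label{app:main}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $f$ and $\hat F$ from Lemma~\ref{lem:driver}. We express consistency, and the
failure of each other property, as a disjunction of transitions and existential
sentences. The upper bounds then follow from Theorem~\ref{thm:transition}. In each
case a transition yields the required trace by property~1 of the lemma, after
reversing time if the field is $-f$. So we only have to derive a transition from a
trace.

\begin{description}
\item[Invariance.]
The formula $P$ is not an invariant if and only if
\[
 \Trans(f,\ \hat F\land P,\ \hat F\land\lnot P)\quad\text{or}\quad
 \Trans(-f,\ \hat F\land\lnot P,\ \hat F\land P).
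\]
Indeed, take a trace from $P$ to $\lnot P$, and let $t_0$ be the infimum of the
times at which $P$ fails. If $P$ holds at $t_0$, it fails at times decreasing to
$t_0$. By property~2 and analyticity, it then fails on a whole interval
$(t_0,t_0+\varepsilon)$, which gives the first transition. If $P$ fails at $t_0$,
then $t_0>0$ and $P$ holds on $[0,t_0)$. Property~2 gives the second transition.

\item[Hidden constraints.]
The formula $P$ is not a hidden constraint if and only if
\[
 \Trans(f,\ \hat F\land\lnot P,\ \hat F)\quad\text{or}\quad
 \Trans(-f,\ \hat F\land\lnot P,\ \hat F).
\]
A trace of positive duration continues on at least one side of a time at which $P$
fails, and property~2 applies on that side.

\item[Consistent initialization.]
By property~2 at time $0$, the required trace exists if and only if
$\Trans(f,\ \Gamma\land\hat F,\ \hat F)$.

\item[Equational refinement.]
The refinement is not valid if and only if $\Gamma\land F\land\lnot(h=0)$ is
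satisfiable or
\[
 \Trans\bigl(f,\ \Gamma\land\hat F,\ \hat F\land\lnot(h=0)\bigr).
\]
The first alternative accounts for counterexamples of duration zero. By
property~3, a counterexample of positive duration is analytic on its whole
interval. Some component of $h$ is not identically zero on it, and that component
is nonzero for all small $t>0$.
\end{description}

For hardness, let $Q$ be any formula in parameters only, and consider the explicit
ODE $\alpha=\{t:t'=1\land Q\}$. Put $\Gamma\equiv\mathit{true}$,
$P\equiv(t=0)$ and $h=t$. If $Q$ is unsatisfiable, then $\alpha$ has no traces, so
the properties in parts~1, 2 and~4 hold and the one in part~3 fails. If $Q$ is
satisfiable, a trace of positive duration from $t=0$ reverses all four answers.
Satisfiability of $Q$ is $\ER$-complete by definition. \qed
\end{proof}

\end{document}
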